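# Constant-factor sub-environment search with discounted rewards and metric travel times

Claude

*Autonomous unpublished manuscript*

**Abstract** We study agents that choose and order spatially distributed tasks. Each task pays once, rewards are discounted exponentially, and travel times are symmetric and obey the triangle inequality. For the greedy choice of a sub-environment of $N$ regions, Ma, Ouimet and Cortés guarantee a fraction $1-e^{-\lambda}$ of the optimum, where $\lambda$ is an instance-dependent submodularity ratio. We show that $\lambda$ can be arbitrarily small on a line, and that the worst-case ratio of the greedy choice is exactly $1/N$. For every fixed $\varepsilon>0$, we then give deterministic polynomial-time algorithms whose guarantees do not involve $\lambda$. With arbitrary size limits, the ratio is $1-e^{-1/2}-\varepsilon>0.393-\varepsilon$ for a fixed number of heterogeneous agents, and $0.325-\varepsilon$ for any number. For one agent without a size limit, it is $(1-e^{-2})/2-\varepsilon>0.432-\varepsilon$. This last case is the discounted-reward traveling salesman problem, for which the best earlier ratio known to us is $0.1929-\varepsilon$.

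**Keywords** Multi-agent planning · Discounted-reward TSP · Approximation algorithms · Submodularity ratio

## 1 Introduction

A vehicle on a search or survey mission usually has more tasks available than it can serve while they are still valuable. Hierarchical planners respond by selecting a limited set of regions, called a sub-environment, and planning only inside it. The quality of the plan is then limited by the quality of the selection. Selection is difficult because a group of nearby regions may be worth a journey that none of them justifies alone. In this paper we design selection procedures whose performance is bounded uniformly over all metric environments.

### 1.1 Literature review

Ma et al. (2020) build a sub-environment greedily. Using the submodularity ratio $\lambda$ of Das and Kempe (2011), their Theorem 6.2 guarantees a fraction $1-e^{-\lambda}$ of the optimal reward. Their Remark 6.1 asks for an explicit lower bound on $\lambda$. For teams, their Theorem 6.4 gives $1-1/e$ when the agents are identical, start together, and have time to examine every trajectory. Neither procedure runs in polynomial time, since even the value of one set of regions is found by searching its orderings.

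A second line of work concerns the discounted-reward traveling salesman problem (TSP), which has one agent and no size limit. Blum et al. (2007) obtain the ratio $0.1481-\varepsilon$ and also consider multiple-path variants. Farbstein and Levin (2018) reach $0.1929-\varepsilon$, the best bound we know for general metrics. Zahavy et al. (2018) analyze local policies. Recent progress on prize-collecting TSP (Alimi 2026) concerns a different objective, length plus penalties.

Our tools come from a third group of papers. Measuring delay relative to the direct distance, and comparing an optimal route with its suffixes, go back to Blum et al. (2007). Guessing a few vertices of an optimal route is standard in orienteering (Chekuri and Kumar 2004; Chekuri et al. 2012). Our flow relaxation and its conversion into trees follow Post and Swamy (2015) and Friggstad and Swamy (2017). We also use independent rounding as in Fleischer et al. (2011), and the round-or-cut method of Carr et al. (2000). The idea of improving an algorithm by calling it on subproblems appears in Traub et al. (2022).

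### 1.2 Statement of contributions

Under Assumption 3.1 (metric travel times and nonnegative one-time rewards), we obtain the following ratios, each up to an arbitrary fixed $\varepsilon>0$. Throughout, $\beta=1-e^{-1/2}$.

| Agents | Size limits | Ratio | Result |
|---|---|---|---|
| One | Arbitrary | $\beta>0.393$ | Theorem 6.1 |
| One | None | $(1-e^{-2})/2>0.432$ | Theorem 6.2 |
| Fixed number, heterogeneous | Arbitrary | $\beta>0.393$ | Theorem 6.3 |
| Any number, heterogeneous | Arbitrary | $1-e^{-\beta}>0.325$ | Theorem 6.3 |

The first row replaces $\lambda$ by $1/2$ in the bound of Ma et al., and does so in polynomial time. Proposition 6.1 shows that no analysis of the greedy search can achieve this. Their bound remains larger on instances with $\lambda>1/2$, and it is stated for a more abstract task model.

The second row lowers the approximation factor of discounted-reward TSP from about $5.19$ to $2.314$. Its proof joins a route obtained from a tree to a recursively computed continuation, and bounds the reward lost when the two compete for the same regions. The running times have large exponents depending on $\varepsilon$, so our contribution is theoretical.

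### 1.3 Organization

Section 2 collects two known tools and Sect. 3 defines the problem. Section 4 develops a relaxation of routes, on which the algorithms of Sect. 5 operate. Section 6 proves the guarantees and Sect. 7 lists open questions.

### 1.4 Notation

For a vector $x$ indexed by arcs, $x(\mathrm{in}(S))$ is its total on the arcs entering $S$. For arc costs $c$, we put $c(x)=\sum c(u,v)x_{uv}$. For a possibly empty sequence $Q$, $c(a,Q,b)$ is the cost of going from $a$ through $Q$ to $b$. Constants hidden in $O(\cdot)$ are absolute.

## 2 Preliminaries on flows and separation

A *unit $a$–$b$ flow* on a finite set $W$ is a nonnegative arc vector $x$ with net outflow $1$ at $a$, $-1$ at $b$, and $0$ elsewhere. If $a=b$, it is a circulation. It *supports* $y\in[0,1]^W$ if

$$x(\mathrm{in}(S))\ge y_v\qquad\text{whenever } v\in S\subseteq W\setminus\{a\}.$$

These inequalities can be separated by minimum cut computations.

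**Theorem 2.1** (Bang-Jensen et al. 1995; Post and Swamy 2015, Theorem 3.1) *Let $x\ge0$ be a rational arc vector whose inflow is at least its outflow at every node other than $a$. In polynomial time one can list a probability distribution on out-arborescences rooted at $a$ with the following properties. Each arc $e$ is used with probability at most $x_e$. Each node $v\neq a$ is spanned with probability $\min\{1,\mu_v\}$, where $\mu_v$ is the minimum $a$–$v$ cut value under $x$.*

We use the ellipsoid method in the following form (Grötschel et al. 1988). Consider a polytope defined by rational inequalities of polynomial encoding length. Suppose a polynomial-time routine, given a point, either returns a defining inequality that the point violates or *accepts* the point. Then the method stops in polynomial time, and it finds an accepted point if the polytope is nonempty. An accepted point need not satisfy the inequalities that the routine did not test.

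## 3 Problem statement

Let $\Omega$ be a finite set of regions. An agent has a start $s$, travel times $d$, a discount factor $\gamma\in(0,1)$, and a size limit $1\le N\le|\Omega|$. All input data are rational.

**Assumption 3.1** The travel times on $\Omega\cup\{s\}$ are nonnegative, symmetric, and satisfy the triangle inequality. Each region $v$ holds one task, with reward $r(v)\ge0$, which pays once.

Distinct points may be at distance zero, so several tasks can share a location. A *route* is a sequence $P=(v_1,\dots,v_l)$ of at most $N$ distinct regions. With $v_0=s$, its arrival times and value are

$$t_P(v_j)=\sum_{i\le j}d(v_{i-1},v_i),\qquad J(P)=\sum_{v\in P}r(v)\gamma^{t_P(v)}.$$

Let $f(X)$ be the largest value of an ordering of $X\subseteq\Omega$. Sub-environment search seeks $\mathrm{OPT}=\max_{|X|\le N}f(X)$. This is the objective (6.1) of Ma et al. (2020), in the form used in their Lemma 6.1. The case $N=|\Omega|$ is discounted-reward TSP.

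In a team, each agent $\alpha$ has its own $s_\alpha,d_\alpha,\gamma_\alpha,r_\alpha,N_\alpha$ satisfying Assumption 3.1. A *plan* assigns a route $P_\alpha$ to each agent. As in Assumption 6.4 of Ma et al., a task pays only for its best service. The value of a plan is therefore

$$\sum_{v\in\Omega}\ \max_{\alpha:\,v\in P_\alpha} r_\alpha(v)\gamma_\alpha^{t_{P_\alpha}(v)},$$

where an empty maximum is $0$. We again write $\mathrm{OPT}$ for the optimum. An algorithm has *ratio* $\sigma$ if it always returns value at least $\sigma\,\mathrm{OPT}$.

**Remark 3.1** (Random task durations) Suppose tasks take independent finite random times $T_v\geq 0$ and pay on completion. Define $\ell_v$ by $\gamma^{\ell_v}=\mathbb E\gamma^{T_v}$, and put $\ell_s=0$. Add $(\ell_u+\ell_v)/2$ to $d(u,v)$ for $u\ne v$, and multiply $r(v)$ by $\gamma^{\ell_v/2}$. The new instance satisfies Assumption 3.1 and reproduces the expected reward of every task on every route. □

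## 4 Abstractions

We omit the agent index when possible. Fix a small rational $\eta\in(0,1/4]$ and set

$$\delta=\eta^4,\qquad H=\ln(1/\eta),\qquad K=\lfloor (H+2)/\delta\rfloor+1 .$$

### 4.1 Regret

Multiply each agent's travel times by $\ln(1/\gamma)$, so that the discount becomes $e^{-t}$. Define

$$c(u,v)=d(s,u)+d(u,v)-d(s,v),\qquad w(v)=r(v)e^{-d(s,v)}.$$

The cost $c$ is nonnegative, satisfies the directed triangle inequality, and has $c(s,v)=0$. The *regret* of $v$ on a route is $\rho(v)=t_P(v)-d(s,v)$, which equals the $c$-cost of the route up to $v$. Hence

$$J(P)=\sum_{v\in P}w(v)e^{-\rho(v)}.$$

Regret is nondecreasing along a route, and deleting regions never increases the regret of the others. Leaving aside the trivial case of zero rewards, we scale so that the largest $w(v)$ over all agents is $1$. Then $1\le\mathrm{OPT}\le|\Omega|$.

The next result says that an optimal route earns little at large regret.

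**Lemma 4.1** *Some optimal plan has pairwise disjoint routes, each of which satisfies*

$$\sum_{v\in P:\ \rho(v)\ge z}w(v)e^{-\rho(v)}\le e^{-z}J(P)\quad\text{for all }z\ge0, \tag{4.1}$$

$$\sum_{v\in P}w(v)e^{-2\rho(v)}\ge \tfrac12J(P). \tag{4.2}$$

*Proof* Take an optimal plan and keep each served region only on one route that earns the most from it. The plan remains optimal, and its value is the sum of the route values. Thus no suffix of a route $P$ has value greater than $J(P)$.

Going directly to the first region with $\rho(v)\ge z$ reduces all remaining regrets by at least $z$. This gives (4.1). Multiplying (4.1) by $e^{-z}$ and integrating over $z\ge0$ yields $\sum_{v\in P} w(v)e^{-\rho(v)}(1-e^{-\rho(v)})\le J(P)/2$, which is (4.2). □

**Remark 4.1** (Precision) We treat logarithms and exponentials as exact. In an implementation, the factor $\ln(1/\gamma)$ in $c$ can be rounded up with relative error $\eta^2$. This increases no route's value and, by (4.1), costs $O(\eta)\mathrm{OPT}$. The remaining irrational coefficients are reward terms. Since $\mathrm{OPT}\ge1$, inverse-polynomial additive accuracy suffices for them, with every constraint rounded so as to weaken it. □

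### 4.2 Templates

A *template* $\Gamma$ is a list of $k\le K$ *cells* $(a_i,b_i,\tau_i)$. Here $a_i,b_i\in\Omega$ satisfy $c(a_i,b_i)\le\delta$, and $\tau_1\le\dots\le\tau_k$ are multiples of $\delta$ in $[0,H+\delta]$. Put $b_0=s$, $\tau_0=0$, and

$$\Omega_i=\{v\in\Omega: c(a_i,v)+c(v,b_i)\le\delta\}.$$

If $N<1/\delta$, we require $k\le N$ and $a_i=b_i$, and instead put $\Omega_i=\{a_i\}$. For fixed $\eta$ there are polynomially many templates.

Let $\bar n=\max\{1,\lfloor\delta N\rfloor\}$. The polytope $\mathcal P(\Gamma)$ has variables $x^i,y^i$ with entries in $[0,1]$. For each $i$, the vector $x^i$ is a unit $a_i$–$b_i$ flow on $\Omega_i$ that supports $y^i$. Both vanish outside $\Omega_i$. In addition, for all $i$ and $v$,

$$c(x^i)\le\delta,\qquad \sum_{j\le i}\big(c(b_{j-1},a_j)+c(x^j)\big)\le\tau_i, \tag{4.3}$$

$$\sum_{u} y^i_u\le\bar n,\qquad \sum_{j,u}y^j_u\le N,\qquad \sum_j y^j_v\le1. \tag{4.4}$$

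**Lemma 4.2** *For every route $P$, the regions of regret less than $H$ can be divided into consecutive runs that form the cells of a template $\Gamma$. The indicator vectors of the arcs and regions of the runs form a point of $\mathcal P(\Gamma)$. Moreover, for $v$ in run $i$ and for $0\le h<k$,*

$$\tau_i-2\delta\le\rho(v)\le\tau_i,\qquad \tau_h+c(b_h,a_{h+1})\le\tau_{h+1}+\delta. \tag{4.5}$$

*Proof* Extend each run as long as it has at most $\bar n$ regions and its regrets differ by at most $\delta$. At most $H/\delta$ runs end because of regret. At most $2/\delta$ end because of size, since $\bar n\ge\delta N/2$. So there are at most $K$ runs, and they are singletons if $N<1/\delta$.

Let $a_i,b_i$ be the ends of run $i$, and round $\rho(b_i)$ up to a multiple $\tau_i$ of $\delta$. The run lies in $\Omega_i$ by the triangle inequality. The sum in (4.3) equals $\rho(b_i)$, and the other constraints hold by construction. The first part of (4.5) follows from the rounding and the span of a run. The second follows from $\tau_h\le\rho(b_h)+\delta$ and $\rho(a_{h+1})\le\tau_{h+1}$. □

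### 4.3 From flows to sequences

All distributions in this subsection can be listed explicitly in polynomial time. We begin with the usual doubling of a tree.

**Lemma 4.3** *If a unit $a$–$b$ flow $x$ supports $y$, there is a random sequence $Q$ of distinct points with $\Pr[v\in Q]=y_v$ for every $v$ and*

$$\mathbb E\,c(a,Q,b)\le2c(x)-c(a,b).$$

*Proof* Draw an arborescence $F$ by Theorem 2.1. It contains $a$ and $b$, it contains each $v$ with probability $p_v\ge y_v$, and $\mathbb E\,d(F)\le d(x)$. Doubling the edges off its $a$–$b$ path gives an $a$–$b$ walk through all its nodes, of length at most $2d(F)-d(a,b)$.

For every $a$–$b$ walk or unit flow, the $c$-cost equals the length plus $d(s,a)-d(s,b)$. The expected $c$-cost of the walk is therefore at most $2c(x)-c(a,b)$. List its nodes by first appearance. Draw one independent uniform $u\in(0,1]$ and keep $v$ when $u\le y_v/p_v$. This gives the required probabilities without increasing the cost. □

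Fix $(x,y)\in\mathcal P(\Gamma)$. Our first application samples each cell at half its fractional rate, which offsets the doubling.

**Lemma 4.4** *For each cell there is a random sequence $Q_i$ of distinct regions, with cost $C_i=c(a_i,Q_i,b_i)$, such that*

(i) $\Pr[v\in Q_i]=y^i_v/2$ *for every $v$;*

(ii) $\mathbb E C_i\le c(x^i)+4\eta^2\delta\le2\delta$;

(iii) *always $C_i\le2\eta^2$, and $|Q_i|\le\eta^2N$ if $N\ge1/\delta$.*

*Proof* If $N<1/\delta$, take $(a_i)$ with probability $y^i_{a_i}/2$ and the empty sequence otherwise.

If $N\ge1/\delta$, obtain $Q$ from $(x^i,y^i)$ by Lemma 4.3. Cut it greedily into consecutive pieces of internal cost at most $\eta^2$ and size at most $\eta^2N$. An empty $Q$ counts as one piece. The number $\chi$ of cuts satisfies

$$\chi\le \frac{c(a_i,Q,b_i)}{\eta^2}+\frac{2|Q|}{\eta^2N}.$$

Hence $\mathbb E\chi\le4\eta^2$ by (4.3) and (4.4).

Give each piece of $Q$ half the probability of $Q$. The total assigned is $(1+\mathbb E\chi)/2\in[1/2,1]$. Give the remainder to the empty sequence. This defines $Q_i$ and proves (i).

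All entries lie in $\Omega_i$. Connecting every piece to $a_i$ and $b_i$ therefore adds at most $2\delta$ per cut, and

$$\mathbb EC_i\le\tfrac12\big(2c(x^i)-c(a_i,b_i)+8\eta^2\delta\big)+\tfrac12c(a_i,b_i).$$

This is (ii). Finally, $C_i\le\eta^2+2\delta\le2\eta^2$, which gives (iii). □

Our second application covers several cells with one tree, so that nothing is lost to repetitions among them.

**Lemma 4.5** *For $0\le h\le k$ there is a random sequence $U_h$ of distinct regions with*

$$\Pr[v\in U_h]=\sum_{i\le h}y^i_v,\qquad \mathbb E\,c(s,U_h,b_h)\le2\tau_h.$$

*Proof* For $i\le h$, add up the flows $x^i$ and one unit on each arc $(b_{i-1},a_i)$. The result is a unit $s$–$b_h$ flow $X$ with $c(X)\le\tau_h$.

Let $v\in S\subseteq\Omega$. If $S$ contains some $a_i$ with $i\le h$, then $X(\mathrm{in}(S))\ge1$, because $X$ dominates a unit $s$–$a_i$ flow. Otherwise $x^i(\mathrm{in}(S))\ge y^i_v$ for each $i\le h$. In both cases $X(\mathrm{in}(S))\ge\sum_{i\le h}y^i_v$, so Lemma 4.3 applies. □

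## 5 Template-based search

This section presents two procedures. `CellSearch` respects a size limit. `Boost` improves a given algorithm for the problem without a size limit.

### 5.1 Search with a size limit

`CellSearch` uses the objective

$$\Lambda(y)=\sum_{i,v}w(v)e^{-\tau_i}y^i_v .$$

**Algorithm 1:** `CellSearch`

1. For each template $\Gamma$, maximize $\Lambda$ over $\mathcal P(\Gamma)$ and compute the distributions of Lemma 4.4.
2. For every joint outcome of $Q_1,\dots,Q_k$, concatenate the sequences, keep the first $N$ entries, and delete later repetitions.
3. Return the best route found.

Since $k\le K$, there are polynomially many joint outcomes for fixed $\eta$.

### 5.2 Search without a size limit

Let $N=|\Omega|$ and $\sigma_*=(1-e^{-2})/2$. Suppose $\mathcal B$ is a deterministic polynomial-time algorithm with ratio $\sigma\in[0,\sigma_*]$. Define

$$\nu=\tfrac12\Big(1-\frac{\sigma}{\sigma_*}\Big),\qquad \psi(t)=\sigma e^{-t}+\nu e^{-2t},\qquad \Psi(y)=\sum_{i,v}w(v)\psi(\tau_i)y^i_v .$$

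Fix a template. For $0\le h<k$ and $U\subseteq\Omega$, let $T_{h,U}$ be the route that $\mathcal B$ returns on the regions $\Omega\setminus U$, with rewards $r$ and with the start placed at $a_{h+1}$. Let $C(v)$ be the $c$-cost from $a_{h+1}$ to $v$ along this route, and put

$$Z_{h,U}=\sum_{v\in T_{h,U}}w(v)e^{-C(v)}.$$

Here $c$ and $w$ still refer to the original start $s$. The *continuation inequalities* are

$$\sigma\sum_{i>h}\ \sum_{v\notin U}w(v)\,e^{\tau_{h+1}-\tau_i-2\delta}\,y^i_v\ \le\ Z_{h,U}. \tag{5.1}$$

For $h=k$, let $T_{k,U}$ be empty and $Z_{k,U}=0$. When $U$ is a sequence, these symbols refer to its set of entries.

**Algorithm 2:** `Boost`$(\mathcal B,\sigma)$

1. For each template $\Gamma$ and each multiple $B$ of $\eta$ in $[0,|\Omega|]$, run the ellipsoid method on $\mathcal P(\Gamma)$ with the additional constraints $\Psi(y)\ge B$ and (5.1).
2. At a query point, first test membership in $\mathcal P(\Gamma)$ and $\Psi(y)\ge B$. If both hold, compute the distributions of Lemma 4.5. Test (5.1) for each $h<k$ and each outcome $U$ of $U_h$. Accept if no test fails.
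3. At an accepted point, consider each $h\le k$ and each outcome $U$ of $U_h$. Record every route formed by a possibly empty suffix of $U$ followed by $T_{h,U}$.
4. Return the best recorded route.

By Sect. 2, this takes polynomial time for fixed $\eta$.

## 6 Performance analysis

We first show why the greedy search must be replaced. We then analyze the two procedures for a single agent and extend the first to teams.

### 6.1 Limits of greedy sub-environment search

Greedy search starts from $X=\emptyset$ and, $N$ times, adds a region maximizing $f(X\cup\{v\})$. The submodularity ratio is the largest $\lambda\le1$ such that, for all $X,Z\subseteq\Omega$,

$$\sum_{z\in Z}\big(f(X\cup\{z\})-f(X)\big)\ge\lambda\big(f(X\cup Z)-f(X)\big).$$

**Proposition 6.1** *Under Assumption 3.1, the worst-case ratio of greedy search is $1/N$, already for unit rewards on the integer line with $\gamma$ part of the input. Moreover, $\lambda$ can be arbitrarily small with three unit rewards on that line and $\gamma=0.9$.*

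*Proof* The function $f$ is monotone and $f(X)\le\sum_{v\in X}f(\{v\})$. The first greedy step therefore secures $\mathrm{OPT}/N$.

For the converse, let $s=0$. Place regions at $M+1,\dots,M+N$ and at $u_j=-(2j-1)M$ for $1\le j\le N$. Write $q=\gamma^M$. In any ordering of $\{u_1,\dots,u_j,z\}$, the $i$th arrival time is at least $(2i-1)M$. Equality for all $i$ is possible exactly when $z=u_{j+1}$. Hence greedy search selects $u_1,\dots,u_N$ and earns at most $q/(1-q^2)$. The regions on the positive side earn at least $Nq\gamma^N$. With $\gamma=1-M^{-1/2}$ and $M\to\infty$ through squares, the quotient of these bounds tends to $1/N$.

For the last claim, take $X=\{-M\}$, $Z=\{M+1,M+2\}$ and $\gamma=0.9$. Each single marginal gain is at most $q^3$. The joint gain is at least $q(\gamma+\gamma^2-1)=0.71q$. Thus $\lambda\le3(0.9)^{2M}$. □

### 6.2 A single agent with a size limit

Fix $(x,y)\in\mathcal P(\Gamma)$. Draw the $Q_i$ independently and form a route as in Algorithm 1. Let $\mathcal E_{i,v}$ be the event that $Q_i$ is the first sequence containing $v$. The next result shows that $\tau_i$ remains a valid estimate of the regret after conditioning on this event.

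**Lemma 6.1** *If $\Pr[\mathcal E_{i,v}]>0$, the expected reward earned at $v$, conditional on $\mathcal E_{i,v}$, is at least $(1-O(\eta))\,w(v)e^{-\tau_i}$.*

*Proof* Put

$$C=\sum_{j\le i}\big(c(b_{j-1},a_j)+C_j\big),\qquad S=\sum_{j\le i}|Q_j|.$$

On $\mathcal E_{i,v}$, the route earns at least $w(v)e^{-C}$ at $v$ whenever $S\le N$.

The sequences remain independent under the conditioning. For $j<i$, it multiplies the expectation of any nonnegative function of $Q_j$ by at most $(1-y^j_v/2)^{-1}\le1+y^j_v$. Lemma 4.4, (4.3) and (4.4) give

$$\mathbb E[C\mid\mathcal E_{i,v}]\le\tau_i+4K\eta^2\delta+2\delta+2\eta^2=\tau_i+O(\eta).$$

If $N<1/\delta$, then $S\le k\le N$. Otherwise the conditional mean of $S$ is at most $N/2+\delta N/2+\eta^2N\le3N/4$. Each summand is at most $\eta^2N$, so the conditional variance is at most $\eta^2N^2$. Chebyshev's inequality gives $\Pr[S>N\mid\mathcal E_{i,v}]\le16\eta^2$.

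By Jensen's inequality, the conditional expected reward is at least $w(v)(e^{-\tau_i-O(\eta)}-16\eta^2)$. The claim follows because $e^{-\tau_i}\ge\eta e^{-\delta}$. □

**Theorem 6.1** *Under Assumption 3.1, for one agent with any size limit and every fixed $\varepsilon>0$, `CellSearch` with sufficiently small $\eta$ runs in polynomial time and has ratio $1-e^{-1/2}-\varepsilon$.*

*Proof* Apply Lemma 4.2 to the optimal route of Lemma 4.1. By (4.1) with $z=H$ and by (4.5), the maximizer for the resulting template satisfies

$$\Lambda(y)\ge e^{-2\delta}(1-\eta)\mathrm{OPT}. \tag{6.1}$$

Let $M_v=\max\{w(v)e^{-\tau_i}:v\in Q_i\}$. The maximum is attained at the first sequence containing $v$. By Lemma 6.1, the random route therefore has expected value at least $(1-O(\eta))\sum_v\mathbb EM_v$.

For $u>0$, let $p_v(u)\le1$ be the sum of $y^i_v$ over the cells with $w(v)e^{-\tau_i}>u$. Independence and concavity give

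$$\Pr[M_v>u]\ge1-e^{-p_v(u)/2}\ge\beta\,p_v(u). \tag{6.2}$$

Integrating over $u$ and summing over $v$ yields $\sum_v\mathbb EM_v\ge\beta\Lambda(y)$. The best outcome is at least the expectation, which completes the proof. □

### 6.3 A single agent without a size limit

A region may be fractionally assigned to both an early and a late cell. If the initial sequence takes it, the continuation loses it. The following inequality bounds this loss on average over the point $R$ where the continuation begins.

**Lemma 6.2** *Let $0\le\tau_1\le\dots\le\tau_k$, and let $y_i\ge0$ satisfy $\sum_i y_i\le1$. Put $Y(R)=\sum_{\tau_i\le R}y_i$. Then*

$$\int_0^\infty e^{-2R}\Big[Y(R)+\sigma\big(1-Y(R)\big)\sum_{\tau_i>R}y_ie^{R-\tau_i}\Big]dR\ \ge\ \sum_i y_i\psi(\tau_i).$$

*Proof* Write $\xi_i=e^{-\tau_i}$. We have $\int_0^\infty e^{-2R}Y(R)\,dR=\frac12\sum_iy_i\xi_i^2$ and

$$\int_0^{\tau_i}e^{-R}\big(1-Y(R)\big)\,dR=1-\xi_i-\sum_{j<i}y_j(\xi_j-\xi_i).$$

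The left side of the claim thus equals

$$\sigma\sum_iy_i\xi_i+\big(\tfrac12-\sigma\big)\sum_iy_i\xi_i^2-\sigma D,\qquad D=\sum_{j<i}y_iy_j\,\xi_i(\xi_j-\xi_i).$$

Let $\xi:[0,1]\to[0,1]$ take the values $\xi_1,\dots,\xi_k$ on consecutive intervals of lengths $y_1,\dots,y_k$, and $0$ afterwards. Then

$$D=\int_0^1\!\!\int_0^u\xi(u)\big(\xi(u')-\xi(u)\big)\,du'\,du=\frac12\Big(\int_0^1\xi\Big)^2-\int_0^1u\,\xi(u)^2du .$$

Set $\kappa=1/(e^2-1)$, so that $\int_0^1du/(u+\kappa)=2$. By the Cauchy–Schwarz inequality,

$$\Big(\int_0^1\xi\Big)^2\le2\int_0^1(u+\kappa)\,\xi(u)^2du .$$

Hence $D\le\kappa\sum_iy_i\xi_i^2$. Since $1+\kappa=1/(2\sigma_*)$, we have $\frac12-\sigma-\sigma\kappa=\nu$, as required. □

We can now show that one application of `Boost` roughly halves the distance to $\sigma_*$.

**Lemma 6.3** *`Boost`$(\mathcal B,\sigma)$ has ratio at least $(\sigma+\sigma_*)/2-O(\eta)$.*

*Proof* Let $P^*$ be the optimal route of Lemma 4.1. Let $\Gamma$ and $(x^*,y^*)$ be its template and point from Lemma 4.2.

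*Step 1: a good point is accepted.* For any route starting at $a_{h+1}$, the sum $\sum_v w(v)e^{-C(v)}$ equals $e^{-d(s,a_{h+1})}$ times its value from that start. The guarantee of $\mathcal B$ therefore applies to this sum.

One feasible route consists of the runs $h+1,\dots,k$ of $P^*$ with $U$ deleted. By (4.5), it reaches each of its regions in run $i$ at $c$-cost at most $\tau_i-\tau_{h+1}+2\delta$. Hence $y^*$ satisfies (5.1) for all $h$ and $U$.

The function $\psi$ is nonincreasing, with $\psi(t)\le e^{-t}$ and $\psi(t+2\delta)\ge e^{-4\delta}\psi(t)$. Combining (4.1), (4.2) and (4.5) gives

$$\Psi(y^*)\ge e^{-4\delta}\big(\sigma+\nu/2-\eta\big)\mathrm{OPT}.$$

For the largest target $B\le\Psi(y^*)$, the polytope is nonempty. So some point $(x,y)\in\mathcal P(\Gamma)$ is accepted, and

$$\Psi(y)\ge\big(\sigma+\nu/2-O(\eta)\big)\mathrm{OPT}. \tag{6.3}$$

Let $V$ be the best value recorded at this point.

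*Step 2: averaging over suffixes.* Fix $R\ge0$ and let $h$ be the last index with $\tau_h\le R$. Put $G=c(b_h,a_{h+1})$ if $h<k$, and $G=0$ otherwise. Let $g=\min\{G,R-\tau_h\}$.

Fix an outcome $U$ of $U_h$. Let $L=c(s,U,b_h)$, and let $\rho_U$ denote regret along $U$. For $z\in[0,L+g]$, consider the recorded route that keeps exactly those entries of $U$ with $\rho_U\ge z$. Each kept entry $v$ has regret at most $\rho_U(v)-z$.

Each $v\in T_{h,U}$ has regret at most $L+G-z+C(v)$. This also holds when no entry of $U$ is kept, since $c(s,a_{h+1})=0$ and $z\le L+G$. Consequently,

$$V\ge\sum_{v\in U:\ \rho_U(v)\ge z}w(v)e^{z-\rho_U(v)}+e^{z-L-G}Z_{h,U}.$$

Add this inequality at $z=0$ to its integral over $[0,L+g]$. Since $e^{-t}+\int_0^te^{z-t}dz=1$ for every $t\ge0$, we obtain

$$(1+L+g)V\ge\sum_{v\in U}w(v)+e^{g-G}Z_{h,U}. \tag{6.4}$$

*Step 3: averaging over $U$.* Put $Y_v(R)=\sum_{\tau_i\le R}y^i_v$. By Lemma 4.5, $\Pr[v\in U_h]=Y_v(R)$ and $\mathbb E[L+g]\le\tau_h+R\le2R$.

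If $h<k$, then $g-G\ge R-\tau_{h+1}-\delta$. Indeed, this follows from $R<\tau_{h+1}$ when $g=G$, and from (4.5) when $g=R-\tau_h$. Acceptance ensures that (5.1) holds for every outcome of $U_h$. Taking expectations in (6.4) gives

$$(1+2R)V\ge e^{-3\delta}\sum_vw(v)\Big[Y_v(R)+\sigma\big(1-Y_v(R)\big)\sum_{\tau_i>R}y^i_ve^{R-\tau_i}\Big].$$

For $h=k$ the inner sum is empty, and the same inequality holds.

*Step 4: averaging over $R$.* Multiply by $e^{-2R}$ and integrate. Since $\int_0^\infty(1+2R)e^{-2R}dR=1$, Lemma 6.2 yields $V\ge e^{-3\delta}\Psi(y)$. Finally,

$$\frac\nu2=\frac{\sigma_*-\sigma}{4\sigma_*}\ge\frac{\sigma_*-\sigma}{2},$$

so the claim follows from (6.3). □

**Theorem 6.2** *Under Assumption 3.1, for one agent without a size limit and every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm with ratio $(1-e^{-2})/2-\varepsilon$.*

*Proof* Begin with the algorithm that returns the empty route, which has ratio $0$. By Lemma 6.3, $j$ applications of `Boost` give ratio at least $(1-2^{-j})\sigma_*-O(\eta)$. Take $j=\lceil\log_2(1/\varepsilon)\rceil$ and $\eta$ a sufficiently small multiple of $\varepsilon$. Each level makes polynomially many calls to the preceding one, and the number of levels is constant. □

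### 6.4 Multi-agent deployment

The analysis of `CellSearch` compares the cells containing a region only through their values $w(v)e^{-\tau_i}$. This allows the cells to belong to different agents.

**Theorem 6.3** *Under Assumption 3.1, consider heterogeneous agents with arbitrary starts and size limits, and fix $\varepsilon>0$. There are deterministic polynomial-time algorithms with ratio*

(i) *$\beta-\varepsilon$, when the number of agents is fixed;*

(ii) *$1-e^{-\beta}-\varepsilon$, when the number of agents is part of the input.*

*Proof* For (i), enumerate one template per agent. Maximize $\sum_\alpha\Lambda_\alpha$ over the product of their polytopes, subject to the total $y$-mass of each region being at most $1$.

For (ii), solve a single linear program. Give agent $\alpha$ weights $z_{\alpha,\Gamma}\ge0$ that sum to $1$ over its templates, and a point of $z_{\alpha,\Gamma}\mathcal P_\alpha(\Gamma)$ for each template. Again maximize the sum of the objectives, subject to total mass at most $1$ at each region.

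The routes of Lemma 4.1 are disjoint. Hence in both cases the best program value $\Lambda^*$ satisfies the bound (6.1).

Round independently across agents. In (ii), each agent first draws a template with probability $z_{\alpha,\Gamma}$ and divides its point by that weight. In both cases, each agent then draws its sequences and forms a route as in Sect. 6.2.

Let $M_v$ be the largest value $w_\alpha(v)e^{-\tau_{\alpha,i}}$ among the drawn sequences containing $v$. Condition on the templates and, for each agent, on which sequence, if any, first contains $v$. This determines $M_v$. Lemma 6.1, applied to an agent attaining $M_v$, shows that the team's expected reward at $v$ is at least $(1-O(\eta))\mathbb EM_v$.

Let $p_{\alpha,v}(u)$ be agent $\alpha$'s mass at $v$, in the program's solution, on cells of value greater than $u$. Put $p_v(u)=\sum_\alpha p_{\alpha,v}(u)\le1$.

In (i), all sequences are independent, so (6.2) holds as written. In (ii), apply (6.2) to each template of agent $\alpha$ and average. The agent then contributes a value greater than $u$ with probability at least $\beta p_{\alpha,v}(u)$. Independence across agents gives

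$$\Pr[M_v>u]\ge1-e^{-\beta p_v(u)}\ge(1-e^{-\beta})\,p_v(u).$$

Since $\sum_v\int_0^\infty p_v(u)\,du=\Lambda^*$, both ratios hold in expectation for sufficiently small $\eta$.

Each agent's route has an explicitly computable distribution of polynomial support. The expected team value is a sum of expected maxima of independent variables with such distributions, so it is computable in polynomial time. Let the agents fix their routes one after another, each maximizing the conditional expected team value. This value never decreases, which makes both algorithms deterministic. □

## 7 Conclusions

For metric travel times and one-time rewards, sub-environment search admits constant guarantees in polynomial time, although greedy search does not and the submodularity ratio has no uniform positive lower bound. The guarantees extend to heterogeneous teams. Without a size limit, the single-agent ratio is more than twice the best one previously known to us.

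We do not claim that the constants are optimal. It remains open whether $(1-e^{-2})/2$ can be attained under a size limit, since the sequences of Lemma 4.5 respect the limit only in expectation. Other open questions are whether the ratio $1/2-\varepsilon$ known for orienteering can be matched, and whether the enumeration of templates can be avoided.
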